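\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\nm}{n_{\min}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Error Exponent of Distribution-Free Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Qing's Distribution-Free Model (DFM), the edge weights of a network are independent and only their means have a block structure. The known guarantee for this model needs bounded noise, and its error decays polynomially in the signal-to-noise ratio. We determine the optimal error when nothing is assumed beyond a bound $\sigma^2$ on the variances. The weights may be heavy-tailed, and every edge may have its own law. For block means $\rho P(k,a)$ and community sizes $n_a$, the minimax error is $e^{-(1+o(1))D}$, where
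\[
D=\min_{k\neq l}\frac12\sum_{a}n_a\log\Big(1+\frac{\rho^2(P(k,a)-P(l,a))^2}{4\sigma^2}\Big).
\]
A polynomial-time algorithm attains this error whenever the smallest community is much larger than $n/D+\log n$. The number of communities may grow, and there is no condition on the rank or the eigenvalues of $P$. As a consequence, the sharp threshold for exact recovery under a variance bound alone is the same as under Gaussian noise.
\end{abstract}

\section{Introduction}
Many social, biological and physical systems are recorded as networks, and a basic task is to divide the nodes into communities with similar connection patterns. For unweighted networks the standard model is the Stochastic Blockmodel (SBM) \cite{SBM}, whose theory is now very precise. Spectral clustering is consistent \cite{McSherry,LeiRinaldo,ZhouAmini} and has exponentially small error \cite{Zhang}. The exact recovery threshold \cite{AbbeSandon} and the optimal error exponent \cite{ZhangZhou16,Gao} are known, and recent algorithms attain optimal rates in wider regimes or in finer senses \cite{DingKS,LiuWangYue,Zhou26}. Optimal rates are also known for labeled and weighted networks in which all edges of a block share one law \cite{YunProutiere,XuJogLoh}.

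The Distribution-Free Model (DFM) of Qing \cite{Qing} prescribes only the expectation $\Omega=\rho ZPZ'$ of the adjacency matrix. The main theorem of \cite{Qing} concerns DFA, which runs k-means on the leading $K_0=\mathrm{rank}(P)$ eigenvectors. Suppose that the noise has variance at most $\sigma^2$ and magnitude at most $\sigma\sqrt{n/\log n}$. The theorem states that, with high probability, the clustering error satisfies
\begin{equation}\label{old}
\hat f=O\Big(\frac{K_0K\sigma^2n\log n}{\sigma_{K_0}^2(P)\rho^2\delta^2n_{K_0}^2\nm}\Big).
\end{equation}
Here $\delta$ is the least distance between rows of the population eigenvector matrix from different communities, and $n_{K_0}$ is the $K_0$-th largest community size. This bound is only polynomially small, it degenerates with the smallest nonzero singular value of $P$, and it excludes heavy tails. The sharp results cited above do not fill the gap, because they rely on a likelihood or on light tails. To our knowledge, the best error that a distribution-free method can guarantee was not known.

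This paper makes four contributions.

(i) We give a polynomial-time Robust Distribution-Free Algorithm (RDFA) with expected error at most $e^{-(1-o(1))D}$ under a variance bound alone (Theorem \ref{main}). The bound has no additive remainder. It covers both slowly diverging $D$ and $D$ much larger than $n$.

(ii) We prove that no estimator has a better exponent, whatever the connectivity matrix (Theorem \ref{lower}). We also obtain the sharp threshold for exact recovery.

(iii) For communities much larger than $\sqrt n$, we weaken the signal requirement behind (\ref{old}) by a factor $K_0K\log n$, up to an arbitrarily slow divergence. This reaches the order of the Kesten--Stigum threshold. We also show that DFA itself is inconsistent under a variance bound alone, so a new algorithm is needed (Example \ref{fail}).

(iv) We prove an exponential error bound for networks with randomly missing edges, which \cite{Qing} studies only by simulation.

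\textbf{\textit{Notations.}} We write $[m]=\{1,\dots,m\}$. For a matrix $M$, we denote by $M'$, $M(i,:)$, $\|M\|$, $\|M\|_F$ and $\sigma_k(M)$ its transpose, $i$-th row, spectral norm, Frobenius norm and $k$-th largest singular value. The same notation is used when the rows lie in a Hilbert space. The largest off-diagonal magnitude is $\|M\|_{\max}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $\eps\in(0,\eps_0]$ is an accuracy parameter, where $\eps_0$ is a sufficiently small absolute constant.

\section{The Distribution-Free Model with bounded variance}
Let $\ell\in[K]^n$ assign $n$ nodes to $K\ge2$ nonempty communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$, and put $\nm=\min_kn_k$. Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix, let $P$ be a symmetric $K\times K$ matrix with $\max_{k,l}|P(k,l)|=1$, and let $\rho,\sigma>0$. Set $\Omega=\rho ZPZ'$.

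\begin{Definition}
A symmetric random matrix $\hat A$ follows $DFM_n(K,P,Z,\rho,\sigma)$ if the entries $\hat A(i,j)$, $i<j$, are independent and satisfy
\[
\E[\hat A(i,j)]=\Omega(i,j),\qquad \mathrm{Var}(\hat A(i,j))\le\sigma^2 .
\]
\end{Definition}

The diagonal of $\hat A$ is never used by our method. The observed matrix $\hat A=A+W$ of \cite{Qing} satisfies this definition with $\sigma^2=\gamma\rho+\sigma_W^2$, in the notation of that paper.

We keep the error criterion of \cite{JosephYu,Qing}. For an estimate $\hat\ell$ with classes $\hat{\mathcal C}_k$, let
\[
\hat f=\min_\pi\max_{k\in[K]}\frac{|\mathcal C_k\triangle\hat{\mathcal C}_{\pi(k)}|}{n_k},\qquad
\Mis(\hat\ell,\ell)=\min_\pi|\{i:\hat\ell(i)\ne\pi(\ell(i))\}|,
\]
where $\pi$ ranges over the permutations of $[K]$. The function $\Mis$ is a pseudometric. Each misplaced node lies in exactly two of the symmetric differences, so
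\begin{equation}\label{fmis}
2\,\Mis(\hat\ell,\ell)/n\le\hat f\le\Mis(\hat\ell,\ell)/\nm\le n/\nm .
\end{equation}

For real vectors $x,y$ with the same index set, and for $s>0$, define
\[
d^2(x,y)=\frac12\sum_j\log\Big(1+\frac{(x(j)-y(j))^2}{4}\Big),\qquad
D(s)=\min_{\ell(i)\ne\ell(j)}d^2\Big(\frac{\Omega(i,:)}s,\frac{\Omega(j,:)}s\Big).
\]
The exponent in the abstract is $D=D(\sigma)$. It is related to the Euclidean separation $\Delta=\min_{\ell(i)\neq\ell(j)}\|\Omega(i,:)-\Omega(j,:)\|_2$ by
\begin{equation}\label{DDelta}
\frac{\nm}{2}\log\Big(1+\frac{\Delta^2}{4\sigma^2\nm}\Big)\le D\le\frac{\Delta^2}{8\sigma^2}.
\end{equation}
Indeed, for $x\geq 0$ the function $y\log(1+x/y)$ increases with $y$, and $\log(1+x)$ is subadditive and at most $x$.

The closest earlier results relate to this setting as follows.
\begin{itemize}
\item Ding, Hopkins and Steurer \cite{DHS} also allow independent, non-identically distributed noise with only two moments. They estimate a rank-one signal with nontrivial correlation down to the spectral threshold, and with correlation tending to one when the signal diverges. They do not give exponential rates or exact recovery. They also show that entrywise truncation followed by PCA can fail for such noise.
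\item Xu, Jog and Loh \cite{XuJogLoh} find the optimal exponent when there is one regular law within communities and another between them. Cape, Yu and Liao \cite{Cape} prove consistency of rank-based spectral clustering, with no moment condition, when each block has one continuous law. These methods can exploit more than the mean. However, they need identical laws within blocks, and under DFM an entrywise transformation can destroy the block structure.
\item L\"offler, Zhang and Zhou \cite{LZZ} and Zhang and Zhou \cite{ZhangZhou24} obtain the exponent $\Delta^2/(8\sigma^2)$ for Gaussian and sub-Gaussian mixtures, where $\sigma$ is the sub-Gaussian parameter. Pandey and Kulkarni \cite{Pandey} find the exact recovery threshold for two communities with Gaussian weights. Giraud and Verzelen \cite{GV} obtain exponential rates with unspecified constants for sub-Gaussian mixtures and SBM, under a signal condition of the same order as ours.
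\item Methods for heavy-tailed mixtures \cite{DKKLT22,Jana} do not use independence between coordinates. Under a covariance bound alone, only a polynomially small error is possible in that setting.
\end{itemize}

We address three questions.
\begin{itemize}
\item[Q (1)] How well can one node be classified if the rows of $\Omega$ are known but the laws are not?
\item[Q (2)] Can an efficient algorithm reach the same accuracy without knowing $\Omega$?
\item[Q (3)] Can any algorithm do better?
\end{itemize}

\section{Method: RDFA}
We start from the oracle case, with the data rescaled so that all variances are at most one. Suppose that we are given vectors $\hat\theta_1,\dots,\hat\theta_K$ that approximate the expected rows of the $K$ communities. Put
\[
q_a(y)=\frac{(1+a^2+ay)^2+1+a^2}{2(1+a^2)^{3/2}},\qquad
Q_{kl}(x)=\prod_jq_{(\hat\theta_l(j)-\hat\theta_k(j))/2}\Big(x(j)-\frac{\hat\theta_k(j)+\hat\theta_l(j)}2\Big),
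\]
and give an observed row $x$ the label
\begin{equation}\label{rule}
\operatorname*{argmin}_{k\in[K]}\ \max_{l\ne k}Q_{kl}(x).
\end{equation}
Each factor is quadratic in the data, so its expectation depends on two moments only. This device is in the spirit of Catoni's mean estimator \cite{Catoni} and of the Le Cam--Birg\'e tests between convex families \cite{Birge}. We chose the coefficients to match the largest Hellinger affinity between two laws with given means and variances, which was computed by Nishiyama \cite{Nishiyama}. The next lemma answers Q (1) and allows for inexact centers.

\begin{Lemma}\label{test}
Let $x$ have independent coordinates with variances at most one. Suppose that $d(\E x,\hat\theta_k)\le\eta$, and put $d_{kl}=d(\hat\theta_k,\hat\theta_l)$. Then rule (\ref{rule}) returns a label other than $k$ with probability at most
$\sum_{l\ne k}\exp(-d_{kl}^2+4\eta d_{kl}+8\eta^2)$.
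\end{Lemma}

In the real case we must estimate the centers to accuracy $o(\sqrt D)$, with failure probability below $e^{-D}$. Clipping the entries is not suitable, since their means are unknown and may be arbitrarily far apart. We instead use a translation-invariant embedding of Schoenberg type \cite{Schoenberg}.

\begin{Lemma}\label{feature}
For each $T\ge1$ there are a real Hilbert space $\HH$ and a map $\Phi:\mathbb R\to\HH$ with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=h(x-y)$, where
\[
h(x)=\frac{(T^2-1)x^2}{T^2+x^2}+\log\Big(1+\frac{x^2}{T^2}\Big).
\]
Moreover, the following hold.
\begin{itemize}
\item[(a)] $\log(1+x^2)\le h(x)\le\min\{x^2,\ T^2+\log(1+x^2)\}$.
\item[(b)] $\|\E\Phi(\theta+\zeta)-\Phi(\theta)\|\le|\E\zeta|+\sqrt3\,\E\zeta^2/T$ for every $\theta\in\mathbb R$ and every square-integrable $\zeta$.
\item[(c)] $d$ is a metric, and $d(x,y)\le\|\Phi(x)-\Phi(y)\|$ when $\Phi$ is applied to each coordinate.
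\end{itemize}
\end{Lemma}

Algorithm \ref{centers} estimates the centers at a given level $t>0$, using the parameters
\begin{equation}\label{par}
R=\eps\sqrt t,\qquad T^2=1+\frac{4n}{R^2},\qquad m=\Big\lceil\eps^{-5}\Big(\frac nt+\log n\Big)\Big\rceil,\qquad r=4\Big\lceil\frac nm\Big\rceil .
\end{equation}
It learns a subspace from one set of rows and projects a second set onto it, as in McSherry \cite{McSherry}. The reweighting in Steps 2 and 3 adapts the subspace isotropic filter of Diakonikolas et al.\ \cite{SIFT}.

\begin{algorithm}[ht]
\caption{\textbf{Candidate centers}}\label{centers}
\begin{algorithmic}[1]
\Require A matrix $X$, disjoint sets $S_1,S_2,J\subset[n]$, the level $t$, and $\eps$.
\Ensure A list $\mathcal L\subset\mathbb R^J$.
\State Put $\mathbf x_i=(\Phi(X(i,j)))_{j\in J}\in\HH^J$ for $i\in S_1\cup S_2$, and $w_i=1$ for $i\in S_1$.
\State Compute the leading singular values $\varsigma_1\ge\dots\ge\varsigma_r$ and right singular vectors $v_1,\dots,v_r$ of the matrix with rows $\sqrt{w_i}\,\mathbf x_i$, $i\in S_1$. If $\varsigma_r=0$, go to Step 4.
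\State Put $z_i=\sum_{j\le r}\langle\mathbf x_i,v_j\rangle^2/\varsigma_j^2$ and $\tilde w_i=w_i(1-z_i/\max_{a:w_a>0}z_a)$ for $i\in S_1$. If $\sum_{i\in S_1}(1-\tilde w_i)\le m/2$, replace $w$ by $\tilde w$ and return to Step 2.
\State Let $\Pi$ be the projection onto $\mathrm{span}\{v_j:\varsigma_j>0\}$, and put $Y_i=\Pi\mathbf x_i$ for $i\in S_2$. Call $Y_a$ \emph{dense} if $\|Y_i-Y_a\|\le6R$ for at least $m/2$ indices $i\in S_2$.
\State For each dense $Y_a$, add to $\mathcal L$ the vector whose $j$-th coordinate minimizes $\|\Phi(x)-Y_a(j)\|$ over the grid $\{X(i,j)+b/n:\ i\in S_2,\ b\in\mathbb Z,\ |b|\le n^3\}$.
\end{algorithmic}
\end{algorithm}

The following lemma is the main technical result. It needs no separation between the centers.

\begin{Lemma}\label{list}
Suppose that the entries $X(i,j)$, $i\in S_1\cup S_2$, $j\in J$, are independent, with means $\theta_{\ell(i)}(j)$ and variances at most one. Suppose that every community has at least $m$ nodes in each of $S_1$ and $S_2$. Then, with probability at least $1-e^{-10t}$, every vector in $\mathcal L$ is within $d$-distance $150\eps\sqrt t$ of some $\theta_k$, and every $\theta_k$ is within this distance of some vector in $\mathcal L$.
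\end{Lemma}

We combine the two ingredients in a procedure $\mathrm{Trial}(s,t)$. It sets $X=\hat A/s$ and repeats Steps (a)--(c) independently $M=\lceil t\rceil$ times.
\begin{itemize}
\item[Step (a)] Put each node independently into one of $S_1,S_2,S_3,S_4$, with probability $\eps$ each, and otherwise into $S_0$.
\item[Step (b)] Run Algorithm \ref{centers} with $S_1,S_2$ and $J=[n]\setminus(S_1\cup S_2)$. Greedily choose a maximal subset of $\mathcal L$ whose pairwise $d$-distances are at least $\sqrt t$. The run \emph{succeeds} if this subset has exactly $K$ elements. In that case, use them as centers and label each $i\in J$ by applying (\ref{rule}) to $X(i,:)$ on the coordinates $J\setminus\{i\}$. Make a second run with $S_3,S_4$ in place of $S_1,S_2$.
\item[Step (c)] If both runs succeed, permute the labels of the second run to maximize its agreement with the first on $S_0$. Record the label vector given by the second run on $S_1\cup S_2$ and by the first run elsewhere.
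\end{itemize}
The trial \emph{succeeds} if at least $3M/4$ vectors are recorded. It then returns their median in the sense of \cite{HsuSabato}: the recorded vector that is the center of the smallest $\Mis$-ball containing more than half of the recorded vectors.

\begin{algorithm}[ht]
\caption{\textbf{Robust Distribution-Free Algorithm (RDFA)}}\label{RDFA}
\begin{algorithmic}[1]
\Require The observed matrix $\hat A$, the number of communities $K$, the bound $\sigma$, and $\eps$.
\Ensure A label vector $\hat\ell$.
\State Run $\mathrm{Trial}(\sigma,t)$ for all $t\in\{1,2,4,\dots\}$ with $t\le n\log(1+n^2+\|\hat A\|_{\max}/\sigma)$.
\State Return the output of the successful trial with the largest $t$. If there is none, return any label vector.
\end{algorithmic}
\end{algorithm}

\begin{Remark}
All computations in $\HH$ reduce to the inner products $\langle\Phi(x),\Phi(y)\rangle=(h(x)+h(y)-h(x-y))/2$. Each update in Step 3 of Algorithm \ref{centers} sets at least one more weight to zero. Hence, in real arithmetic, RDFA takes time polynomial in $n$ and $\log(1+\|\hat A\|_{\max}/\sigma)$. It does not use $\rho$, $P$, $K_0$, $D$ or the community sizes.
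\end{Remark}

One assumption suffices to answer Q (2).

\begin{Assumption}\label{ass}
$\nm\ge\eps^{-7}(n/D+\log n)$.
\end{Assumption}

\begin{Theorem}\label{main}
Let $\hat A$ follow $DFM_n(K,P,Z,\rho,\sigma)$, and suppose that Assumption \ref{ass} holds. Then the output of RDFA satisfies
\[
\E\hat f\le\exp(-(1-C\eps)D).
\]
In particular, we have the following cases.
\begin{itemize}
\item Case (I), weak signals. If $\Delta^2\le\eps\sigma^2\nm$, then
\[
\E\hat f\le\exp\Big(-(1-C\eps)\frac{\Delta^2}{8\sigma^2}\Big).
\]
\item Case (II), full rank. If $K_0=K$, then
\[
\E\hat f\le\Big(1+\frac{\rho^2\sigma_K^2(P)}{2\sigma^2}\Big)^{-(1-C\eps)\nm/2}.
\]
\item Case (III), exact recovery. Suppose that $\nm\log n/n\to\infty$ and $\Delta^2\ge(8+\eta)\sigma^2\log n$ for a fixed $\eta\in(0,1)$. If $\eps$ is fixed and small enough in terms of $\eta$, then Assumption \ref{ass} holds for large $n$, and $\PP(\hat f=0)\to1$.
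\end{itemize}
\end{Theorem}

If $D\nm/n\to\infty$ and $\nm/\log n\to\infty$, we may let $\eps\to0$ slowly, and the error is at most $e^{-(1-o(1))D}$.

We now compare Theorem \ref{main} with (\ref{old}). That bound is derived in \cite{Qing} from the quantity $K_0K\sigma^2n\log n/(\sigma^2_{K_0}(\Omega)\delta^2\nm)$. Since $\Delta\ge\sigma_{K_0}(\Omega)\delta$, this quantity is bounded only if
\[
\frac{\Delta^2\nm}{\sigma^2n}\gtrsim K_0K\log n .
\]
When $\nm/\sqrt n\to\infty$, inequality (\ref{DDelta}) shows that we only need the left side to diverge. For $K$ equal communities with one mean inside and another outside, the left side is twice the Kesten--Stigum signal-to-noise ratio. For communities of size $O(\sqrt n)$, Assumption \ref{ass} asks for more, and the hypotheses of the two theorems are not comparable.

For a concrete case, take $K_0=K=O(1)$, communities of comparable sizes and $\rho=O(\sigma)$, and write $x=n\rho^2\sigma_K^2(P)/\sigma^2$. Then (\ref{old}) gives $O(\log n/x)$ for bounded noise. Theorem \ref{main} gives an error exponentially small in $x$, for all noise of variance at most $\sigma^2$, as soon as $x\to\infty$.

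The input $\sigma$ can be exchanged for a target error level, much as in heavy-tailed mean estimation \cite{DLLO}.

\begin{Corollary}\label{unknown}
Let $\hat A$ follow $DFM_n(K,P,Z,\rho,\sigma)$ with an unknown $\sigma\in[s_0,s_1]$, where $s_0>0$. Let $t$ satisfy $\nm\ge\eps^{-7}(n/t+\log n)$ and $D\ge(1+800\eps)t$. Put $N=\lceil\log(s_1/s_0)/\log(1+\eps)\rceil$. Run $\mathrm{Trial}(s_0(1+\eps)^j,t)$ for $0\le j\le N$, and keep the successful trial with the largest $j$. Then $\E\hat f\le(N+1)e^{-(1-C\eps)t}$.
\end{Corollary}

Taking $t=(1+\eta/20)\log n$ shows that exact recovery in Case (III) needs only a range for $\sigma$ with $\log(s_1/s_0)\le n^{o(1)}$.

In the examples below, $K$ and $P$ are fixed, $P$ has distinct rows, and the communities have equal sizes.

\begin{Example}[\textbf{Heavy tails}]
Let the noise be centered Student with more than two degrees of freedom, centered Pareto with index above two, or any assignment of such laws to the edges, with variances at most $\sigma^2$. If $\rho/\sigma\to0$ and $n\rho^2/\sigma^2\to\infty$, Case (I) gives the Gaussian exponent $\Delta^2/(8\sigma^2)$.
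\end{Example}

\begin{Example}[\textbf{Bernoulli and Poisson weights}]
For $\rho\le1$ we may take $\sigma^2=\rho$. The error is then exponentially small in $\rho n$ whenever $\rho n\to\infty$, even if $P$ is singular. The bound in \cite{Qing} is of order $\log n/(\rho n)$. A method that knows the law can have a larger constant in the exponent, since $D$ is optimal for the class as a whole.
\end{Example}

\begin{Example}[\textbf{Signed networks}]
Let $\hat A(i,j)\in\{-1,1\}$, $\rho<1$, $P(k,k)=1$, and $P(k,l)=-1$ for $k\ne l$. Then $\sigma^2=1-\rho^2$ and $D=-(n/K)\log(1-\rho^2)$. This is the optimal exponent \cite{ZhangZhou16} of the SBM with edge probabilities $(1\pm\rho)/2$. So RDFA loses nothing in the exponent by ignoring the law.
\end{Example}

\begin{Example}[\textbf{Failure of DFA}]\label{fail}
Let $K=2$, $P=I_2$, $\rho\to0$ and $n\rho^2\to\infty$. Let $\hat A=\Omega+W$, where $W$ is symmetric with zero diagonal. Its entries above the diagonal are independent, equal to $\pm n$ with probability $1/(2n^2)$ each, and zero otherwise. Thus $\sigma=1$.

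With probability tending to $e^{-1/2}/2>0.3$, exactly one pair $\{i,j\}$ has $W(i,j)\ne0$. Then $W$ has eigenvalues $\pm n$, while $\|\Omega\|=o(n)$. By the Davis--Kahan theorem, rows $i$ and $j$ of the matrix $\hat U$ of the two leading eigenvectors have norm $1-o(1)$, and the other rows have total squared norm $o(1)$.

The k-means cost of a partition is $2-\sum_{k=1}^2\|\sum_{a\in\hat{\mathcal C}_k}\hat U(a,:)\|^2/|\hat{\mathcal C}_k|$. It is $2-o(1)$ if both parts have at least $n/4$ nodes, and at most $1+o(1)$ if one part is $\{i\}$. Hence DFA returns a part with fewer than $n/4$ nodes, and $\hat f\ge1/2$. Therefore DFA has $\E\hat f\ge0.15$ for large $n$, while RDFA has $\E\hat f\le e^{-(1-o(1))n\rho^2/8}$.
\end{Example}

\section{Optimality}
We turn to Q (3). Fix $K,P,\rho,\sigma$ and a reference label vector $\ell^0$, and compute $\nm$, $D$ and $\Delta$ from them. Let $\mathcal P_\eps$ consist of all models $DFM_n(K,P,Z,\rho,\sigma)$, with arbitrary laws for the entries, whose label vector differs from $\ell^0$ at no more than $\eps\nm$ nodes. The estimators below may know $P,\rho,\sigma$ and $\ell^0$.

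\begin{Theorem}\label{lower}
(a) Under Assumption \ref{ass},
\[
\inf_{\hat\ell}\sup_{\mathcal P_\eps}\E\hat f\ge\exp(-(1+C\eps)D).
\]
(b) Fix $\eps$ and $\eta\in(0,1)$. If $\nm\log n/n\to\infty$ and $0<\Delta^2\le(8-\eta)\sigma^2\log n$, then
\[
\sup_{\hat\ell}\inf_{\mathcal P_\eps}\PP(\hat f=0)\to0 .
\]
\end{Theorem}

Within $\mathcal P_\eps$, the community sizes and the exponent change by a factor between $1-\eps$ and $1+\eps$. So Theorem \ref{main}, with $2\eps$ in place of $\eps$, applies to the whole class. Thus the minimax risk is $e^{-(1+o(1))D}$ as $\eps\to0$ under Assumption \ref{ass}. Likewise, $\Delta^2=8\sigma^2\log n$ is the sharp threshold for exact recovery when $\nm\log n/n\to\infty$.

\section{Missing edge}
To model unobserved pairs, \cite{Qing} multiplies $\hat A$ entrywise by the adjacency matrix $\mathcal A$ of an unweighted graph. Suppose that $\mathcal A$ is drawn from $G(n,p)$ independently of $\hat A$. The product $\hat A_{\mathcal A}$ has independent entries above the diagonal, with means $p\Omega(i,j)$ and variances at most $\bar\sigma^2=p\sigma^2+p(1-p)\rho^2$. So it follows $DFM_n(K,P,Z,p\rho,\bar\sigma)$, and Theorem \ref{main} gives the following result.

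\begin{Corollary}
Suppose that Assumption \ref{ass} holds with $D$ replaced by
\[
D_p=\min_{k\ne l}\frac12\sum_an_a\log\Big(1+\frac{p\rho^2(P(k,a)-P(l,a))^2}{4(\sigma^2+(1-p)\rho^2)}\Big).
\]
Then RDFA with inputs $\hat A_{\mathcal A}$ and $\bar\sigma$ has $\E\hat f\le e^{-(1-C\eps)D_p}$.
\end{Corollary}

For fixed $K,P,\rho,\sigma$, with distinct rows in $P$ and communities of comparable sizes, the error is exponentially small in $pn$ as soon as $pn\to\infty$. The observed graph need not be connected. We do not claim that $D_p$ is optimal within this submodel.

\section{Conclusions}
A block structure in the means and a bound on the variances are enough for exponentially accurate community detection. We identified the optimal exponent and attained it in polynomial time, with no condition on the spectrum of $P$. The exponent is the Gaussian one for weak signals, and it grows only logarithmically in $\rho/\sigma$ for strong signals.

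Our results are theoretical. We have not optimized the constants or the running time of RDFA, and a practical version would be useful. Other open problems are the optimal exponent for block-dependent variance bounds or for fewer than two moments, and the minimax error when $D=O(n/\nm)$.

\appendix
\section{Proofs under DFM}

\subsection{Proof of Lemma \ref{test}}
\begin{proof}
We have $q_a>0$ and $q_{-a}(y)=q_a(-y)$. Expanding the product gives
\[
q_a(y)q_a(-y)=1+\frac{a^4(y^2-1-a^2)^2}{4(1+a^2)^3}\ge1 .
\]
Hence $Q_{kl}Q_{lk}\ge1$. If $Q_{kl}(x)<1$ for all $l\ne k$, then $Q_{lk}(x)>1$ for all $l\neq k$, and the rule returns $k$. By Markov's inequality, the error probability is at most $\sum_{l\ne k}\E Q_{kl}(x)$.

Let $y$ have mean $-a+e$ and variance at most one. Then $\E(1+a^2+ay)^2\le(1+ae)^2+a^2$, so
\[
\sqrt{1+a^2}\ \E q_a(y)\le1+\frac{ae}{1+a^2}+\frac{a^2e^2}{2(1+a^2)}\le(1+e^2)\Big(1+\frac{|a|}{1+a^2}\cdot\frac{|e|}{1+e^2}\Big).
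\]
Since $z^2/(1+z^2)\le\log(1+z^2)$, it follows that
\[
\log\E q_a(y)\le-\tfrac12\log(1+a^2)+\log(1+e^2)+\sqrt{\log(1+a^2)\log(1+e^2)} .
\]
Apply this to the $j$-th factor of $Q_{kl}$, with $a_j=(\hat\theta_l(j)-\hat\theta_k(j))/2$ and $e_j=\E x(j)-\hat\theta_k(j)$. We have $\sum_j\log(1+a_j^2)=2d_{kl}^2$ and $\sum_j\log(1+e_j^2)\le4\sum_j\log(1+e_j^2/4)\le8\eta^2$. Independence and the Cauchy--Schwarz inequality give $\log\E Q_{kl}(x)\le-d_{kl}^2+8\eta^2+4\eta d_{kl}$.
\end{proof}

\subsection{Proof of Lemma \ref{feature}}
\begin{proof}
Let $\mu$ be the measure on $(0,\infty)$ with density $(\frac{T^2-1}2+\frac1\omega)e^{-\omega}$. Let $\HH=L^2(\mu;\mathbb C)$, viewed as a real Hilbert space, and let $\Phi(x)$ be the function $\omega\mapsto e^{\mathrm i\omega x/T}-1$. The formula for $h$ follows from
\[
\int_0^\infty(1-\cos\omega z)e^{-\omega}\,d\omega=\frac{z^2}{1+z^2},\qquad
\int_0^\infty(1-\cos\omega z)\frac{e^{-\omega}}\omega\,d\omega=\frac12\log(1+z^2).
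\]

(a) The upper bounds are immediate. The lower bound follows from
\[
\log\frac{1+x^2}{1+x^2/T^2}=\log\Big(1+\frac{(T^2-1)x^2}{T^2+x^2}\Big)\le\frac{(T^2-1)x^2}{T^2+x^2}.
\]

(b) We have $|\E e^{\mathrm i\omega\zeta/T}-1|\le\omega|\E\zeta|/T+\omega^2\E\zeta^2/(2T^2)$. Now use $\int\omega^2d\mu=T^2$ and $\int\omega^4d\mu\le12T^2$.

(c) The inequality follows from (a). For the map with $T=1$ we have $d(x,y)=\|\Phi(x/2)-\Phi(y/2)\|/\sqrt2$, so $d$ is a metric.
\end{proof}

\subsection{Proof of Lemma \ref{list}}
We first prepare two tools. Let $E$ be an array with at most $n$ rows and at most $n$ columns. Suppose that its entries are independent, centered, $\HH$-valued, and satisfy
\begin{equation}\label{Econd}
\E\|E(i,j)\|^2\le1,\qquad\|E(i,j)\|\le L,\qquad\text{where }1\le L^2\le m\le n .
\end{equation}
For every fixed vector $v$, the rows $E_i$ then satisfy
\begin{equation}\label{cov}
\E\langle E_i,v\rangle^2=\sum_j\E\langle E(i,j),v(j)\rangle^2\le\|v\|^2 .
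\end{equation}

The first tool is Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Talagrand}. Let $\mathcal S$ be an event of probability at least $1/2$ in a product space, and let $z>0$. For all points $x$ outside a set of probability $2e^{-z^2/4}$, the inequality provides a finitely supported probability measure $\nu$ on $\mathcal S$ with $\sum_e\nu\{y:y_e\ne x_e\}^2\le z^2$. Under (\ref{Econd}), the barycenter of $\nu$ is within Frobenius distance $2Lz$ of $x$. Therefore, for every seminorm $F\le\|\cdot\|_F$ and every $b>0$,
\begin{equation}\label{tal}
\PP(F(E)\le b)\ge\tfrac12\quad\Longrightarrow\quad\PP(F(E)>2b)\le2\exp\Big(-\frac{b^2}{16L^2}\Big).
\end{equation}

The second tool controls the spectral norm, with no logarithmic factor, after a few rows are removed. Let $\Gamma$ be the Gram matrix of the rows of $E$, and define
\begin{align}
F_0(E)^2&=\max\{\tr(Y\Gamma):\ Y\succeq0,\ \tr Y\le1,\ Y(i,i)\le1/m\text{ for all }i\}\notag\\
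&=\min\{\lambda+\tr(\Lambda)/m:\ \Gamma\preceq\lambda I+\Lambda,\ \lambda\ge0,\ \Lambda\succeq0\text{ diagonal}\}.\label{dual}
\end{align}
The two values agree by semidefinite duality, as both programs are strictly feasible. Since $F_0(E)=\max_Y\|Y^{1/2}E\|_F$, the function $F_0$ is a seminorm bounded by $\|\cdot\|_F$.

\begin{Lemma}\label{reg}
Under (\ref{Econd}), $\PP(F_0(E)\le C\sqrt n)\ge1/2$.
\end{Lemma}

\begin{proof}
We bound all but the top $m$ eigenvalues by the moment method. We then treat the top $m$ by the barrier method of \cite{BSS}, which was applied to random vectors in \cite{SV,CSV}.

Let $\kappa=\lceil\log(8n/m)\rceil$. The trace $\tr\,\Gamma^\kappa$ is the sum of $\prod_{a=1}^\kappa\langle E(i_a,j_a),E(i_{a+1},j_a)\rangle$ over closed walks $i_1,j_1,\dots,i_\kappa,j_\kappa,i_{\kappa+1}=i_1$ in the complete bipartite graph of rows and columns. A walk that uses some edge exactly once has expectation zero. Any other walk has $\kappa+1-g$ vertices for some $g\ge0$. It has at least $\kappa-g$ distinct edges, so its expectation is at most $L^{2g}\le m^g$.

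By the F\"uredi--Koml\'os enumeration \cite[Lemma 2.1.23]{AGZ}, there are at most $4^\kappa(2\kappa)^{6g}$ such walks up to renaming of the vertices. For $g=0$ the count is a Catalan number. Since $(2\kappa)^6m/n\le C$, we obtain
\[
\E\,\tr\,\Gamma^\kappa\le n(4n)^\kappa\sum_{g=0}^\kappa\big((2\kappa)^6m/n\big)^g\le n(Cn)^\kappa .
\]
By Markov's inequality, for an absolute constant $C_1$, the event $\mathcal S=\{\sigma_m(\Gamma)\le C_1n\}$ has probability at least $1-(n/m)e^{-\kappa}\ge7/8$.

Put $b=(C_1+4)n$. For a positive semidefinite operator $V$ of finite rank, let $\nu_j(V)=\max\{\sigma_j(V),b\}$. Let $u(V)$ be the unique number greater than $\nu_1(V)$ with
\[
\sum_{j=1}^m\frac1{u(V)-\nu_j(V)}=\frac mn .
\]
We construct operators $V_i=V_{i-1}+\lambda_iE_i\otimes E_i$, starting from $V_0=0$, for which $u(V_0)=b+n$. Given $V_{i-1}$, let $y\in\mathbb R^m$ hold the coordinates of $E_i$ along $m$ leading orthonormal eigenvectors of $V_{i-1}$. Put $g_j=u(V_{i-1})-\nu_j(V_{i-1})$, so that $g_j\ge n/m$. Define
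\[
\alpha_i=\sum_j\frac{y_j^2}{g_j},\qquad
\beta_i=\frac{\sum_jy_j^2g_j^{-2}}{\sum_jg_j^{-2}},\qquad
\frac1{\lambda_i}=\max\Big\{1,\ \frac{\|E_i\|^2}{2n},\ 4\alpha_i,\ \frac{8m\beta_i}n\Big\}.
\]
The row $E_i$ is independent of $V_{i-1}$, so (\ref{cov}) gives $\E\alpha_i\le m/n$ and $\E\beta_i\le1$. Also, the inequality $(x-n)_+\le x^2/(4n)$ gives $\E(\|E_i\|^2-2n)_+\le\mathrm{Var}(\|E_i\|^2)/(4n)\le L^2/4$. Hence
\begin{equation}\label{wsum}
\E\sum_i\beta_i\le n,\qquad\E\sum_i(1/\lambda_i-1)\le L^2/8+4m+8m\le13m .
\end{equation}

We claim that on $\mathcal S$ we have $u(V_i)\le u(V_{i-1})+\delta_i$, where $\delta_i=8\lambda_i\beta_i\le n/m$. Split the space into the span of the $m$ chosen eigenvectors and its orthogonal complement. A positive semidefinite operator is at most twice its block-diagonal part. On $\mathcal S$ we have $\sigma_{m+1}(V_{i-1})\le C_1n$, because all $\lambda_a\le1$. We also have $2\lambda_i\|E_i\|^2\le4n$. Therefore
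\[
V_i\preceq N\oplus bI,\qquad\text{where } N=\mathrm{diag}(\nu_j(V_{i-1}))+2\lambda_iyy'\succeq bI .
\]
It follows that $\nu_j(V_i)\le\sigma_j(N)$ for $j\le m$.

Put $u=u(V_{i-1})+\delta_i$. Since $2\lambda_i\alpha_i\le1/2$, the matrix $uI-N=\mathrm{diag}(g_j+\delta_i)-2\lambda_iyy'$ is positive definite. The Sherman--Morrison formula and the bound $\delta_i\le g_j$ give
\[
\tr(uI-N)^{-1}\le\sum_j\frac1{g_j+\delta_i}+4\lambda_i\sum_j\frac{y_j^2}{g_j^2}
\le\frac mn+\Big(4\lambda_i\beta_i-\frac{\delta_i}2\Big)\sum_jg_j^{-2}=\frac mn .
\]
Thus $u(V_i)\le u$, which proves the claim.

By (\ref{wsum}) and Markov's inequality, with probability at least $5/8$ the event $\mathcal S$ holds together with $\sum_i\beta_i\le8n$ and $\sum_i(1/\lambda_i-1)\le104m$. Then $\|\sum_i\lambda_iE_i\otimes E_i\|\le b+65n$. Equivalently, $\Gamma\preceq(b+65n)\,\mathrm{diag}(1/\lambda_i)$. By (\ref{dual}), $F_0(E)^2\le105(b+65n)$.
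\end{proof}

\begin{proof}[Proof of Lemma \ref{list}]
Put $L^2=4(T^2+5\log n)$. The hypothesis gives $Km\le n$. By (\ref{par}),
\begin{equation}\label{sizes}
m\ge\eps^{-5},\qquad K\le\frac nm\le\eps^3R^2\le t,\qquad mr\le8n,\qquad L^2\le C\eps^3m,\qquad\frac{mR^2}{L^2}\ge\frac{ct}\eps .
\end{equation}

\emph{Step 1: decomposition.} Let $\xi_{ij}=X(i,j)-\theta_{\ell(i)}(j)$. Let $\bar X(i,j)$ equal $X(i,j)$ if $|\xi_{ij}|\le n^2$, and $\theta_{\ell(i)}(j)$ otherwise. Put $\Theta_k=\Phi(\theta_k)$ and $\bar{\mathbf x}_i=(\Phi(\bar X(i,j)))_{j\in J}$. Write
\[
\mathbf x_i=\Theta_{\ell(i)}+E_i+B_i+G_i,\qquad
E_i=\bar{\mathbf x}_i-\E\bar{\mathbf x}_i,\quad B_i=\E\bar{\mathbf x}_i-\Theta_{\ell(i)},\quad G_i=\mathbf x_i-\bar{\mathbf x}_i .
\]
By Lemma \ref{feature}(a) and (\ref{sizes}), the array $E$ satisfies (\ref{Econd}). The truncated noise has mean at most $n^{-2}$ in absolute value. By Lemma \ref{feature}(b), each coordinate of $B_i$ has norm at most $n^{-2}+\sqrt3/T\le2/T$, where we used $T^2\le n+1$. Hence $\|B_i\|\le R$.

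By Lemma \ref{feature}(a),
\[
\E\exp\Big(\frac{\|G(i,j)\|^2}{2T^2}\Big)\le1+e^{1/2}\,\E\big[(1+\xi_{ij}^2)^{1/2}\,\mathbf 1\{|\xi_{ij}|>n^2\}\big]\le1+\frac4{n^2}.
\]
So $\|G\|_F^2\le mR^2/100$, except with probability $e^4\exp(-mR^2/(200T^2))\le Ce^{-ct/\eps}$. On this event, at most $m/100$ rows have $\|G_i\|>R$.

By (\ref{sizes}) we have $C\sqrt n\le R\sqrt m/4$. So if a seminorm $F\le\|\cdot\|_F$ satisfies $\PP(F(E)\le C\sqrt n)\ge1/2$, then (\ref{tal}) yields
\begin{equation}\label{conc}
\PP\big(F(E)^2>mR^2/4\big)\le2e^{-ct/\eps}.
\end{equation}

\emph{Step 2: the subspace.} By Lemma \ref{reg}, the bound (\ref{conc}) applies to $F_0$ on the rows in $S_1$. Suppose that $F_0^2\le mR^2/4$, and let $(\lambda,\Lambda)$ attain (\ref{dual}). Call $i\in S_1$ bad if $\Lambda(i,i)>25mR^2$ or $\|G_i\|>R$. There are at most $m/50$ bad rows. The set $\mathcal G$ of remaining rows satisfies $\|E(\mathcal G,:)\|\le6R\sqrt m$.

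On $\mathcal G$, the matrix with rows $\Theta_{\ell(i)}$ has rank at most $K\le r/4$. The matrix with rows $B_i+G_i$ has squared Frobenius norm at most $4nR^2$, so its $(r/4+1)$-th singular value is at most $2R\sqrt m$. By Weyl's inequality, the matrix $\mathbf X$ with rows $\mathbf x_i$, $i\in S_1$, satisfies
\begin{equation}\label{weyl}
\sigma_{r/2+1}(\mathbf X(\mathcal G,:))\le8R\sqrt m .
\end{equation}

We show that the filter stops with $\varsigma_r\le16R\sqrt m$. Consider an iteration with $\varsigma_r>16R\sqrt m$. The matrix $U$ with entries $\sqrt{w_i}\langle\mathbf x_i,v_j\rangle/\varsigma_j$ has $r$ orthonormal columns, and $\|U(i,:)\|^2=w_iz_i$. By (\ref{weyl}), $\sigma_{r/2+1}(U(\mathcal G,:))\le1/2$. Hence
\[
\sum_{i\in\mathcal G}w_iz_i\le\frac r2+\frac r8=\frac58\sum_{i\in S_1}w_iz_i .
\]
Thus at least $3/8$ of the weight removed by the proposed update comes from bad rows.

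The value $\varsigma_r$ never increases. If it exceeded $16R\sqrt m$ at the last iteration, it would do so at every iteration. The total weight removed, including the last proposal, would then be at most $\frac83\cdot\frac m{50}<\frac m2$. The last proposal would be accepted, which is a contradiction.

The final weights therefore satisfy $\|\mathrm{diag}(\sqrt{w_i})\,\mathbf X(I-\Pi)\|\le16R\sqrt m$. The total weight of $\mathcal C_k\cap\mathcal G$ is at least $m-m/2-m/50\ge m/3$. Average the decomposition of $\mathbf x_i$ over this set with weights $w_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{capture}
\|\Theta_k-\Pi\Theta_k\|\le\frac{16R\sqrt m+6R\sqrt m}{\sqrt{m/3}}+2R\le41R\qquad\text{for all }k .
\end{equation}

\emph{Step 3: every center is near a dense point.} Condition on the rows in $S_1$. This fixes $\Pi$ and leaves the law of the rows in $S_2$ unchanged. For $i\in S_2$, put $Y_i^0=\Pi\Theta_{\ell(i)}+\Pi E_i$. On the event of Step 1, $\|Y_i-Y_i^0\|\le2R$ for all but $m/100$ rows.

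For each $k$, fix $m$ rows of $\mathcal C_k\cap S_2$, and let $F_k(E)^2$ be the sum of $\|\Pi E_i\|^2$ over them. By (\ref{cov}), $\E F_k^2\le mr\le8n$, so (\ref{conc}) applies. If $F_k^2\le mR^2/4$, then at most $m/4$ of these rows have $\|\Pi E_i\|>R$. So at least $m/2$ of them satisfy $\|Y_i-\Pi\Theta_k\|\le3R$, and all such $Y_i$ are dense.

\emph{Step 4: every dense point is near a center.} For $a\in S_2$ and $k\in[K]$, let $v_{a,k}$ be the unit vector in the direction of $Y_a^0-\Pi\Theta_k$, or zero if this difference vanishes. Define
\[
\tilde F_a(E)^2=\sum_{i\in S_2\setminus\{a\}}\langle E_i,v_{a,\ell(i)}\rangle^2 .
\]
Condition also on row $a$. Then $\tilde F_a$ is a seminorm of the other rows, bounded by the Frobenius norm, and $\E\tilde F_a^2\le n$ by (\ref{cov}). So (\ref{conc}) applies. By Markov's inequality, fewer than $m/3$ indices $a$ have $\tilde F_a^2>mR^2/4$, except with probability $(6n/m)e^{-ct/\eps}$.

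Suppose that a dense point $Y$ is farther than $30R$ from every $\Pi\Theta_k$. The set $\mathcal N=\{i\in S_2:\|Y_i^0-Y\|\le8R\}$ has at least $m/3$ elements. For distinct $a,i\in\mathcal N$ and $k=\ell(i)$, the vector $v_{a,k}$ lies in the range of $\Pi$, so
\[
\langle E_i,v_{a,k}\rangle=\langle Y_i^0-\Pi\Theta_k,v_{a,k}\rangle\ge\|Y_a^0-\Pi\Theta_k\|-\|Y_a^0-Y_i^0\|\ge22R-16R=6R .
\]
Hence $\tilde F_a^2\ge36R^2(m/3-1)>mR^2/4$ for every $a\in\mathcal N$, which is a contradiction. By (\ref{capture}) and Step 3, every dense point is within $71R$ of some $\Theta_k$, and every $\Theta_k$ is within $71R$ of a dense point.

\emph{Step 5: return to $\mathbb R^J$.} Let $Y$ be dense with $\|Y-\Theta_k\|\le71R$, and let $\hat\theta\in\mathcal L$ be the vector that it produces. Choose $i\in\mathcal C_k\cap S_2$ with $\|G_i\|\le R$. If $|\xi_{ij}|\le n^2$, let $\tilde\theta(j)$ be a grid point within $1/n$ of $\theta_k(j)$. Otherwise let $\tilde\theta(j)=X(i,j)$. Then $\|\Phi(\tilde\theta)-\Theta_k\|^2\le1/n+\|G_i\|^2\le4R^2$. By minimality, $\|\Phi(\hat\theta)-Y\|\le\|\Phi(\tilde\theta)-Y\|\le73R$. Lemma \ref{feature}(c) gives $d(\hat\theta,\theta_k)\le144R$.

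The exceptional events have total probability at most $C(K+n/m)e^{-ct/\eps}\le Cte^{-ct/\eps}\le e^{-10t}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Call a level $t$ \emph{admissible} if $\nm\ge4\eps^{-6}(n/t+\log n)$. We first analyze one trial.

\begin{Lemma}\label{trial}
Let $s\ge\sigma$ and let $t$ be admissible. There is an event $\mathcal E$ of probability at least $1-e^{-9t}$ on which $\mathrm{Trial}(s,t)$ succeeds if $D(s)\ge(1+700\eps)t$ and fails if $D(s)<(1-700\eps)t$. Moreover, its output satisfies
\[
\E\big[\hat f\,\mathbf 1\{\mathcal E\text{ holds and the trial succeeds}\}\big]\le e^{-(1-C\eps)D(s)} .
\]
\end{Lemma}

\begin{proof}
Call a split \emph{balanced} if each $\mathcal C_k$ has between $\eps n_k/2$ and $2\eps n_k$ nodes in each of $S_1,\dots,S_4$. By the Chernoff bound, a split is unbalanced with probability at most $8Ke^{-\eps\nm/8}\le e^{-100}$. So more than $M/4$ splits are unbalanced with probability at most $2^Me^{-25M}\le e^{-10t}$.

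Since $\eps\nm/2\ge m$, Lemma \ref{list} applies to both runs of a balanced split. Here $\theta_k$ is the row of $\Omega/s$ for community $k$, restricted to $J$. Call a run \emph{accurate} if its split is balanced and the conclusion of Lemma \ref{list} holds. Let $\mathcal E$ be the event that at most $M/4$ splits are unbalanced and all runs on balanced splits are accurate. Then $\PP(\mathcal E^c)\le(2M+1)e^{-10t}\le e^{-9t}$.

\emph{Success and failure.} Consider an accurate run, and put $\eta=150\eps\sqrt t$. The set $J$, and each set $J\setminus\{i\}$, contains at least a fraction $1-5\eps$ of every community. On each of these index sets,
\begin{equation}\label{restrict}
(1-5\eps)D(s)\le\min_{k\ne l}d^2(\theta_k,\theta_l)\le D(s).
\end{equation}
Since $2\eta<\sqrt t$, the greedy choice takes at most one vector within $\eta$ of each $\theta_k$. If the run succeeds, the chosen vectors can thus be numbered so that $d(\hat\theta_k,\theta_k)\le\eta$ for all $k$. Then $\sqrt{D(s)}\ge\sqrt t-2\eta$, and so $D(s)\ge(1-700\eps)t$.

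Conversely, let $D(s)\ge(1+700\eps)t$. By (\ref{restrict}), list vectors near different centers are at least $\sqrt t$ apart. A maximal subset then contains one vector for each center, and the run succeeds. This proves the first assertion. For the second, we may now assume that $t\le2D(s)$.

\emph{Error of one run.} The centers of a run, and the event that it is accurate and succeeds, depend only on the split and on the entries between $J$ and its complement. These are independent of the entries within $J$. On this event, apply Lemma \ref{test} on $J\setminus\{i\}$. We have $\eta\le C\eps\sqrt{D(s)}$, and (\ref{restrict}) gives $d_{kl}\ge(1-C\eps)\sqrt{D(s)}$. The function $-x^2+4\eta x$ decreases for $x\ge2\eta$. So each $i\in J$ is mislabeled with conditional probability at most $Ke^{-(1-C\eps)D(s)}$.

\emph{Merging two runs.} Suppose that both runs of a split are accurate and succeed, and that they make $N$ mistakes in total. Under the correct permutation they disagree on at most $N$ nodes of $S_0$. Under any other they disagree on at least $\nm/2-N$ nodes of $S_0$. If $N<\nm/4$, Step (c) therefore finds the correct permutation, and the recorded vector has $\Mis\le N$. In all cases it has $\Mis\le4nN/\nm$.

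Let $\Sigma$ be the sum of $\Mis(\cdot,\ell)$ over the recorded vectors whose two runs are accurate. We have shown that
\[
\E\Sigma\le M\cdot\frac{4n}{\nm}\cdot2nKe^{-(1-C\eps)D(s)} .
\]

\emph{The median.} Suppose that $\mathcal E$ holds and the trial succeeds, and put $\varrho=8\Sigma/M$. At most $M/4$ recorded vectors come from unbalanced splits. Fewer than $M/8$ of the others have $\Mis(\cdot,\ell)>\varrho$. At least $3M/4$ vectors are recorded, so more than half of them lie within $\varrho$ of $\ell$. Hence the selected ball has radius at most $2\varrho$ and contains one of these vectors. The output is thus within $3\varrho$ of $\ell$.

By (\ref{fmis}) and $K\le n/\nm$, the expectation in the lemma is at most $192(n/\nm)^3e^{-(1-C\eps)D(s)}$. Admissibility gives $\max\{n/\nm,\eps^{-6}\}\le t\le2D(s)$, so the prefactor is at most $e^{\eps D(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
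Every list vector has coordinates of magnitude at most $n^2+\|\hat A\|_{\max}/\sigma$. At a level above the cutoff in Algorithm \ref{RDFA}, no two list vectors are at distance $\sqrt t$ or more, so the trial would fail. We may therefore argue as if all dyadic levels were run.

Assumption \ref{ass} gives $D\ge\eps^{-7}n/\nm$. Let $t_0$ be the power of two in $(D/4,D/2]$. Every level $t\ge t_0$ is admissible. The events of Lemma \ref{trial} hold for all dyadic $t\ge t_0$, except with probability $2e^{-9t_0}\le e^{-2D}$. When they hold, level $t_0$ succeeds and every level above $2D$ fails. The selected level is then $t_0$, $2t_0$ or $4t_0$. By Lemma \ref{trial} and (\ref{fmis}),
\[
\E\hat f\le3e^{-(1-C\eps)D}+\frac n{\nm}e^{-2D}.
\]
This proves the main bound after enlarging $C$.

Case (I) follows from (\ref{DDelta}) and $\log(1+x)\ge x(1-x)$. Case (II) follows from (\ref{DDelta}) and $\Delta^2\ge2\nm\rho^2\sigma_K^2(P)$. In Case (III), (\ref{DDelta}) gives $D\ge(1+\eta/9)\log n$ for large $n$. So Assumption \ref{ass} holds, and (\ref{fmis}) gives $\PP(\hat f\ne0)\le\E\,\Mis(\hat\ell,\ell)\le n\,\E\hat f\to0$.
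\end{proof}

\subsection{Proof of Corollary \ref{unknown}}
\begin{proof}
Let $s_*$ be the smallest grid value that is at least $\sigma$. By concavity of the logarithm, $D(s_*)\ge D/(1+\eps)^2\ge(1+700\eps)t$. The events of Lemma \ref{trial} hold for all grid values $s\ge s_*$, except with probability $(N+1)e^{-9t}$. When they hold, the trial at $s_*$ succeeds. So the selected value $s$ is at least $s_*$, and it satisfies $D(s)\ge(1-700\eps)t$. Sum the bound of Lemma \ref{trial} over such values $s$, and use $\hat f\le n/\nm\le t$ on the exceptional event.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
(a) By rescaling, assume that $\sigma=1$. Let the pair $k,l$ attain the minimum in $D$. For $b\in[K]$, put $a_b=\rho|P(k,b)-P(l,b)|/2$ and $g_b=\log(1+a_b^2)$. Then $\sum_bn_bg_b=2D$, and so $g_b\le2D/\nm$.

Fix a set $U$ of $u=\lfloor\eps\nm\rfloor$ nodes in community $k$ of $\ell^0$. For $\omega\in\{k,l\}^U$, let $\ell_\omega$ equal $\omega$ on $U$ and $\ell^0$ elsewhere. Define a law $\PP_\omega$ with independent entries as follows.
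\begin{itemize}
\item If $i,j\notin U$, the entry equals its mean.
\item If $i\in U$, $j\notin U$ and $\ell^0(j)=b$, the entry takes the two values $\rho(P(k,b)+P(l,b))/2\pm\sqrt{1+a_b^2}$. Their probabilities are $\frac12(1\pm a_b/\sqrt{1+a_b^2})$, in the order that makes the mean equal to $\rho P(\omega(i),b)$. This is the extremal pair of \cite{Nishiyama}, and its variance is one.
\item If $i,j\in U$, the entry is its mean plus noise with density $2/(\pi(1+x^2)^2)$. This noise has mean zero and variance one.
\end{itemize}
All these laws belong to $\mathcal P_\eps$.

Let $\omega$ and $\tilde\omega$ differ only at node $i$, and let $p,\tilde p$ be the two densities. They differ only in the entries $(i,j)$, $j\ne i$. Put $b=\ell_\omega(j)$. The affinity $\int\sqrt{p_j\tilde p_j}$ of entry $(i,j)$ equals $e^{-g_b/2}$ if $j\notin U$. If $j\in U$, it equals
\[
\frac2\pi\int\frac{dx}{(1+(x-a_b)^2)(1+(x+a_b)^2)}=e^{-g_b}.
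\]
Hence $\alpha:=\int\sqrt{p\tilde p}\ge\exp(-D-2uD/\nm)\ge e^{-(1+2\eps)D}$.

Let $\E_*$ denote expectation under the product density $\sqrt{p\tilde p}/\alpha$. Under this density, the variables $\psi_j=\frac12\log(\tilde p_j/p_j)$ are independent. They are symmetric, because reflection about the midpoint of the two means exchanges $p_j$ and $\tilde p_j$. For both types of entry,
\[
|\psi_j|\le2\log\big(a_b+\sqrt{1+a_b^2}\big).
\]
The logarithm is at most $a_b\le\sqrt{2g_b}$ if $a_b\le1$, and at most $\log2+g_b/2\le3g_b/2$ otherwise. So $\psi_j^2\le9g_b(1+g_b)$. The values $g_b$ sum to at most $3D$ over $j\neq i$. Thus $\psi=\sum_j\psi_j$ satisfies
\[
\E_*\psi^2\le27D(1+2D/\nm)\le\eps^2D^2,
\]
where the last step uses Assumption \ref{ass}. By Jensen's inequality,
\begin{equation}\label{overlap}
\int\min(p,\tilde p)=\alpha\,\E_*e^{-|\psi|}\ge e^{-(1+3\eps)D}.
\end{equation}

We finish by Assouad's argument. A permutation other than the identity changes at least $\nm-u\ge u$ labels outside $U$. So $\Mis(\ell_\omega,\ell_{\tilde\omega})$ equals the Hamming distance $H(\omega,\tilde\omega)$ for all $\omega,\tilde\omega$. Given an estimator $\hat\ell$, let $\hat\omega$ minimize $\Mis(\hat\ell,\ell_{\hat\omega})$. By the triangle inequality and (\ref{fmis}), $H(\hat\omega,\omega)\le2\,\Mis(\hat\ell,\ell_\omega)\le n\hat f$.

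Under the uniform prior on $\omega$, (\ref{overlap}) shows that each coordinate of $\hat\omega$ is wrong with probability at least $\frac12e^{-(1+3\eps)D}$. Therefore
\[
\max_\omega\E_\omega\hat f\ge\frac u{2n}e^{-(1+3\eps)D}.
\]
Assumption \ref{ass} gives $u/(2n)\ge1/D\ge e^{-\eps D}$, which proves (a).

(b) Let the pair $k,l$ attain $\Delta$. Define $U$ and $\ell_\omega$ as above, now with $u=\lfloor\nm/\log^2n\rfloor=n^{1-o(1)}$. Let all the noise be Gaussian with variance $\Delta^2/((8-\eta)\log n)\le\sigma^2$. These models lie in $\mathcal P_\eps$ for large $n$, and they have distinct partitions. Under the uniform prior on $\omega$, maximum likelihood has the largest probability of exact recovery. It suffices to show that this probability tends to zero.

Under $\PP_\omega$, write the log-likelihood ratio for changing the label of $i\in U$ as $\chi_i+\tilde\chi_i$. Here $\chi_i$ comes from the entries $(i,j)$ with $j\notin U$, and $\tilde\chi_i$ comes from those with $j\in U$. The two families are independent of each other. The $\chi_i$ are independent $\mathrm{Normal}(-v/2,v)$ variables with $v=(8-\eta-o(1))\log n$. Each $\tilde\chi_i$ is $\mathrm{Normal}(-v_i/2,v_i)$ with $v_i\le8u\log n/\nm=o(1)$.

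We have $\PP(\chi_i>1)=e^{-(1+o(1))v/8}=n^{-1+\eta/8+o(1)}$. So, with probability tending to one, some $i\in U$ has $\chi_i>1$. For the first such $i$, independence gives $\tilde\chi_i>-1$ with probability tending to one. Changing this label strictly increases the likelihood. Hence maximum likelihood fails with probability tending to one, uniformly in $\omega$.
\end{proof}

\end{document}
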